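# A short proof of concentration and asymptotic normality in compressive Bayesian non-negative matrix factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive hyperpriors select the rank of a Poisson non-negative matrix factorization (NMF) by shrinking one relevance weight per factor. The main theorem of Zito and Miller (2024) states that, given the latent counts, each weight concentrates at an explicit point and is asymptotically normal. However, its proof rests on a general Bernstein–von Mises theorem and on several auxiliary estimates. This paper proves the full statement in about a page, starting from the model and using only the mean value theorem, dominated convergence, and Slutsky's lemma. The key is an algebraic identity that factors the score of the posterior over its whole support and also gives the centering term exactly. As a by-product, we obtain a finite-sample concentration bound that requires no assumption on the counts.

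## 1 Introduction

Non-negative matrix factorization (NMF) describes a data matrix through a small number of additive components (Lee and Seung, 1999). In cancer genomics, the data are mutation counts and the components are called mutational signatures (Alexandrov et al., 2020). The number of components is unknown. One way to infer it is to give each candidate a relevance weight and let a prior shrink the superfluous ones (Tan and Févotte, 2013).

Zito and Miller (2024) introduced *compressive hyperpriors* for this purpose. Their main theoretical result locates the point at which a relevance weight concentrates and gives its Gaussian fluctuations around that point. It appears as Theorems 3 and 4 of their article, and as a single statement in Theorem S4.2 of their supplement.

To our knowledge, theirs is the only existing proof. It verifies five conditions in order to invoke a Bernstein–von Mises theorem of Miller (2021). It then expands a difference of square roots to find the centering, and uses two further arguments to return to the original scale. Other general tools are available, based on convexity (Brunel, 2026) or on Stein's method (Kasprzak et al., 2022). However, these have substantial proofs of their own, and they leave the centering to be computed separately.

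We give a direct proof. For constants $a,\varepsilon>0$, the function $\varphi(t)=2a/t-\varepsilon t+a-\varepsilon$ satisfies

$$
\varphi(s)-\varphi(t)=(t-s)\Big(\varepsilon+\frac{2a}{st}\Big),\qquad s,t>0. \tag{1}
$$

We use this identity twice. First, it shows that the score of the posterior is a linear function times an explicit positive weight, so that a single formula supplies both the Gaussian limit and an integrable envelope. Second, it gives the centering with no remainder. The proof needs no second or third derivatives, no separation into a central region and tails, and no general limit theorem for posteriors.

Section 2 recalls the model, Section 3 states the results, and Section 4 discusses their scope. The Supplementary Material contains a comparison with earlier work and the complete proofs.

## 2 Methodology

### 2.1 Poisson factorization model

Let $X_{mn}$ be the count in channel $m=1,\dots,M$ for sample $n=1,\dots,N$. The model splits each count among $K$ factors,

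$$
X_{mn}=\sum_{k=1}^K Y_{mnk},\qquad Y_{mnk}\sim\mathrm{Poisson}(r_{mk}\theta_{kn}), \tag{2}
$$

where the latent counts $\boldsymbol Y=(Y_{mnk})$ are independent given the parameters. The signature $\boldsymbol r_k=(r_{1k},\dots,r_{Mk})$ is a probability vector, and $\theta_{kn}>0$ is the exposure of sample $n$ to that signature. We write $Y_{nk}=\sum_m Y_{mnk}$ and $\overline Y_k=N^{-1}\sum_n Y_{nk}$.

### 2.2 Prior and compressive hyperprior

Fix $a>0$ and $\varepsilon>0$. Independently across $k$, Zito and Miller (2024) take

$$
\theta_{k1},\dots,\theta_{kN}\mid\mu_k\ \overset{\mathrm{iid}}{\sim}\ \mathrm{Ga}(a,\,a/\mu_k),\qquad \mu_k\sim\mathrm{InvGa}(aN+1,\,\varepsilon aN). \tag{3}
$$

Gamma distributions are parametrized by shape and rate, and $\mu\sim\mathrm{InvGa}(a_0,b_0)$ means that $1/\mu\sim\mathrm{Ga}(a_0,b_0)$. The parameter $\mu_k$ is the relevance weight of factor $k$. The signatures have Dirichlet priors and are independent of the exposures and weights. Apart from this independence, we use only that $\sum_m r_{mk}=1$.

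## 3 Theory

### 3.1 Distributional properties

Fix $k$ and let $T=a/\mu_k$ be the rate parameter of the exposures. The function $\varphi$ decreases strictly from $+\infty$ to $-\infty$ on $(0,\infty)$. Solving a quadratic equation gives its continuous inverse,

$$
\varphi^{-1}(y)=\frac{\{(y-a+\varepsilon)^2+8a\varepsilon\}^{1/2}-(y-a+\varepsilon)}{2\varepsilon}.
$$

Set $t_N=\varphi^{-1}(\overline Y_k)$.

**Proposition 1.** *Under Equations (2) and (3), the density of $T\mid\boldsymbol Y$ is proportional to*

$$
f_N(t)=t^{2aN}(1+t)^{-N(\overline Y_k+a)}e^{-\varepsilon Nt},\qquad t>0. \tag{4}
$$

*Moreover, for all $t>0$,*

$$
(\log f_N)'(t)=-N(t-t_N)\,w_N(t),\qquad\text{where}\quad w_N(t)=\frac{\varepsilon+2a/(t\,t_N)}{1+t}. \tag{5}
$$

Equation (4) defines a Kummer distribution (Armero and Bayarri, 1997). It is equivalent to Theorem 1 of Zito and Miller (2024), who denote the law of $a/T$ by $\mathrm{InvKummer}(2aN+1,\varepsilon aN,N\overline Y_k+aN,a)$. We rederive it for completeness. The factorization in Equation (5) is what shortens the asymptotic analysis.

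### 3.2 Asymptotic results and compressive property

All limits are taken as $N\to\infty$ along a given sequence of arrays $\boldsymbol Y$.

**Theorem 1** (Zito and Miller, 2024). *Under Equations (2) and (3), suppose that $\overline Y_k\to y_k\in[0,\infty)$, and let*

$$
\mu_k^*=\frac{a}{\varphi^{-1}(y_k)}=\frac{2a\varepsilon}{\{(y_k-a+\varepsilon)^2+8a\varepsilon\}^{1/2}-(y_k-a+\varepsilon)}.
$$

*(1) If $c_N\to\infty$ and $|\overline Y_k-y_k|=o(c_NN^{-1/2})$, then*

$$
\mathbb P\big(|\mu_k-\mu_k^*|\ge c_NN^{-1/2}\mid\boldsymbol Y\big)\longrightarrow0.
$$

*(2) Let $D_N=\mu_k^*/(2\mu_k^*+\varepsilon t_N)$ and $\Delta_N=D_NN^{1/2}(\overline Y_k-y_k)$. Then*

$$
\big\{N^{1/2}(\mu_k-\mu_k^*)-\Delta_N\big\}\mid\boldsymbol Y\ \xrightarrow{\ \mathrm d\ }\ \mathrm N\bigg(0,\ \frac{(\mu_k^*)^3(\mu_k^*+a)}{2a(\mu_k^*)^2+a^2\varepsilon}\bigg),
$$

*and $D_N\to(\mu_k^*)^2/\{2a\varepsilon+\mu_k^*(y_k-a+\varepsilon)\}$.*

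This contains the original statements in full, including the cases $y_k=0$ and $y_k=a$. The original also assumes $c_NN^{-1/2}\to0$ and allows a remainder $v_N\to0$ in $\Delta_N$, neither of which is needed here. The model enters the proof only through Equation (4). Hence $\overline Y_k$ may be replaced by any convergent sequence of non-negative reals, as in their Theorem S4.2.

In practice, a factor is retained when its weight exceeds $C\varepsilon$ for a chosen constant $C$. Evaluating $\varphi$ converts this rule into a threshold on the average count.

**Corollary 1.** *In the setting of Theorem 1, let $C>0$ and $\tau_C=a(1-1/C)+(2C-1)\varepsilon$. Then $\mathbb P(\mu_k>C\varepsilon\mid\boldsymbol Y)$ tends to $0$ if $y_k<\tau_C$, and to $1$ if $y_k>\tau_C$.*

The case $y_k=0$ and $C>1$ is the compressive property of Zito and Miller (2024, Corollary 1).

## 4 Discussion

The usual starting point for a Laplace approximation is the curvature, which here equals

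$$
-N^{-1}(\log f_N)''(t)=\frac{2a}{t^2}-\frac{\overline Y_k+a}{(1+t)^2}.
$$

This is negative for large $t$ whenever $\overline Y_k>a$. A lower bound on the curvature therefore cannot control the tails for such factors, and a second argument is required. Our proof uses the secant slope $w_N$ in place of the curvature. The two agree at the mode, but $w_N(t)\ge\varepsilon/(1+t)$ everywhere, whatever the counts.

This lower bound comes from the term $e^{-\varepsilon Nt}$ contributed by the compressive hyperprior. Zito and Miller (2024) also give a separate comparison result for hyperpriors that do not depend on $N$, which we do not revisit.

---

# Supplementary Material

Section S1 describes what is borrowed from earlier work and what has changed. Section S2 proves all the results of Section 3. Section S3 gives a finite-sample bound that those proofs do not use.

## S1 Differences with previous work

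### S1.1 Zito and Miller's proof

The statement of Theorem 1, the posterior density, and the substitution $T=a/\mu_k$ are due to Zito and Miller (2024). So is the plan of first proving a normal limit for $T$ around a moving center. In part (5) of their Lemma S4.2, they use the critical-point equation to simplify the curvature at the limiting mode. We use the corresponding equation to factor the first derivative at every point. The table lists the steps that are replaced.

| Step | Zito and Miller (2024) | Section S2 |
|---|---|---|
| Normal limit for $T$ | Theorem 5 of Miller (2021), with its conditions checked in Lemma S4.2 | Mean value theorem and dominated convergence |
| Centering | Expansion of square roots with an $O(1/N)$ remainder (Lemma S4.3) | Equation (1) |
| Normal limit for $\mu_k$ | Delta method with a moving center | Slutsky's lemma in Equation (S3) |
| Concentration | Theorem S4.1 for $T$, then a chain of inequalities with an auxiliary rate sequence | Division of Equation (S3) by $c_N$ |

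Theorem 5 of Miller (2021) relies in turn on Theorems 4, 6, and 7 of that article. These provide a Laplace approximation, a cubic remainder bound, and uniform convergence of derivatives. None of them is used below.

### S1.2 Other related methods

Rescaling an integrand at its maximum and applying dominated convergence is a classical form of Laplace's method. It is familiar from short proofs of Stirling's formula (Diaconis and Freedman, 1986; Patin, 1989), and it also underlies Theorem 4 of Miller (2021). We claim no novelty for that device. Our contribution is the use of Equation (1) to obtain the envelope and the centering directly.

An alternative would be to use the log-concavity of the density of $\log T$, in the spirit of Miller (2021, Theorem 5, condition 2) and Brunel (2026). A self-contained version of that route needs a local quadratic expansion, a convexity argument to extend the bound to the tails, and a calculation of the centering. Here, Equation (S1) takes the place of the first two steps.

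The integration by parts in Section S3 is an instance of the Stein identity for the Kummer distribution, studied by Konzou and Koudou (2020).

## S2 Proofs

**Proof of Proposition 1.** Under the prior, $T\sim\mathrm{Ga}(aN+1,\varepsilon N)$ and $\theta_{kn}\mid T\sim\mathrm{Ga}(a,T)$. Since $\sum_m r_{mk}=1$, the likelihood of $\boldsymbol Y$ depends on $\theta_{kn}$ only through the factor $\theta_{kn}^{Y_{nk}}e^{-\theta_{kn}}$. Integrating out the exposures shows that the density of $T\mid\boldsymbol Y$ is proportional to

$$
t^{aN}e^{-\varepsilon Nt}\prod_{n=1}^N\int_0^\infty t^a\,\theta^{a+Y_{nk}-1}e^{-(1+t)\theta}\,\mathrm d\theta\ \propto\ t^{2aN}e^{-\varepsilon Nt}\prod_{n=1}^N(1+t)^{-a-Y_{nk}}=f_N(t).
$$

Differentiating,

$$
(\log f_N)'(t)=N\Big(\frac{2a}{t}-\frac{\overline Y_k+a}{1+t}-\varepsilon\Big)=N\,\frac{\varphi(t)-\overline Y_k}{1+t}.
$$

Since $\overline Y_k=\varphi(t_N)$, Equation (5) follows from Equation (1). ∎

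For the rest of this section, all probabilities are conditional on $\boldsymbol Y$, and $\overline Y_k\to y_k$. Put $t_*=\varphi^{-1}(y_k)=a/\mu_k^*$. By continuity of $\varphi^{-1}$, we have $t_N\to t_*>0$.

**Lemma S1.** *Let $Z_N=N^{1/2}(T-t_N)$ and $w_*=(\varepsilon+2a/t_*^2)/(1+t_*)$. Then $Z_N\xrightarrow{\mathrm d}\mathrm N(0,1/w_*)$.*

*Proof.* Set $f_N(t)=0$ for $t\le0$. The density of $Z_N$ is proportional to

$$
h_N(z)=f_N(t_N+zN^{-1/2})/f_N(t_N).
$$

By Equation (5), the derivatives of $\log f_N(t)$ and $N(t-t_N)^2$ have ratio $-w_N(t)/2$ for $t\ne t_N$. Hence, whenever $t_N+zN^{-1/2}>0$, Cauchy's mean value theorem gives

$$
h_N(z)=\exp\{-z^2w_N(\xi)/2\}\quad\text{for some }\xi>0\text{ with }|\xi-t_N|\le|z|N^{-1/2}. \tag{S1}
$$

For fixed $z$, this applies for all large $N$, and $\xi\to t_*$. Therefore $h_N(z)\to\exp(-w_*z^2/2)$.

Let $B=1+\sup_N t_N<\infty$. In Equation (S1), we have $w_N(\xi)\ge\varepsilon/(1+\xi)\ge\varepsilon/(B+|z|)$. Since $h_N$ vanishes wherever that equation does not apply,

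$$
0\le h_N(z)\le\exp\Big\{-\frac{\varepsilon z^2}{2(B+|z|)}\Big\}\qquad\text{for all }N\ge1\text{ and }z\in\mathbb R. \tag{S2}
$$

The right-hand side is integrable, being at most $e^{-\varepsilon|z|/4}$ when $|z|\ge B$. By dominated convergence, for every $x\in\mathbb R$,

$$
\mathbb P(Z_N\le x)=\frac{\int_{-\infty}^x h_N(z)\,\mathrm dz}{\int_{-\infty}^\infty h_N(z)\,\mathrm dz}\ \longrightarrow\ \frac{\int_{-\infty}^x e^{-w_*z^2/2}\,\mathrm dz}{\int_{-\infty}^\infty e^{-w_*z^2/2}\,\mathrm dz},
$$

which is the distribution function of $\mathrm N(0,1/w_*)$. ∎

**Proof of Theorem 1.** Applying Equation (1) with $s=t_N$ and $t=t_*$ gives

$$
\overline Y_k-y_k=(t_*-t_N)\Big(\varepsilon+\frac{2a}{t_Nt_*}\Big)=\Big(\frac a{t_N}-\frac a{t_*}\Big)\Big(2+\frac{\varepsilon t_Nt_*}{a}\Big)=\frac{a/t_N-\mu_k^*}{D_N}.
$$

Thus $\Delta_N=N^{1/2}(a/t_N-\mu_k^*)$, and so

$$
N^{1/2}(\mu_k-\mu_k^*)-\Delta_N=N^{1/2}\Big(\frac aT-\frac a{t_N}\Big)=-\frac{a}{T\,t_N}\,Z_N. \tag{S3}
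$$

By Lemma S1, $T=t_N+N^{-1/2}Z_N\to t_*$ in probability. By Slutsky's lemma, the right-hand side of Equation (S3) converges in distribution to a centered normal with variance

$$
\frac{a^2}{t_*^4w_*}=\frac{a^2(1+t_*)}{t_*^2(2a+\varepsilon t_*^2)}=\frac{(\mu_k^*)^3(\mu_k^*+a)}{2a(\mu_k^*)^2+a^2\varepsilon}.
$$

Since $t_N\to a/\mu_k^*$, we also have $D_N\to(\mu_k^*)^2/\{2(\mu_k^*)^2+a\varepsilon\}$. The equation $\varphi(t_*)=y_k$ reads $2\mu_k^*-a\varepsilon/\mu_k^*=y_k-a+\varepsilon$, so this denominator equals $2a\varepsilon+\mu_k^*(y_k-a+\varepsilon)$. This proves part (2).

For part (1), divide Equation (S3) by $c_N$. The right-hand side tends to zero in probability because $c_N\to\infty$. Also $\Delta_N/c_N\to0$, because $D_N$ converges and $|\overline Y_k-y_k|=o(c_NN^{-1/2})$. Hence $N^{1/2}(\mu_k-\mu_k^*)/c_N\to0$ in probability, which proves part (1). ∎

**Proof of Corollary 1.** We have $\varphi\{a/(C\varepsilon)\}=\tau_C$. Since $\varphi$ is strictly decreasing, $\mu_k>C\varepsilon$ if and only if $\varphi(T)>\tau_C$. The claim follows because $\varphi(T)\to\varphi(t_*)=y_k$ in probability. ∎

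## S3 Additional theoretical results

Equation (5) also controls the posterior at every sample size. Let $\widehat\mu_k=a/t_N$, which is the formula for $\mu_k^*$ with $\overline Y_k$ in place of $y_k$.

**Proposition S1.** *Under Equations (2) and (3), for every $N\ge1$, every $\boldsymbol Y$, and every $\eta>0$,*

$$
\mathbb P\Big(\Big|\frac{\mu_k}{\widehat\mu_k}-1\Big|\ge\eta\ \Big|\ \boldsymbol Y\Big)\le\frac{(1+1/\eta)^2}{N}\Big\{\frac1{2a}+\frac1{(8a\varepsilon)^{1/2}}\Big\}.
$$

*Proof.* Let $Q(t)=(t-t_N)^2w_N(t)$. The function $(t-t_N)f_N(t)$ tends to zero at $0$ and at $\infty$. By Equation (5), its derivative is $\{1-NQ(t)\}f_N(t)$. Integrating gives $E\{Q(T)\mid\boldsymbol Y\}=1/N$.

The function $w_N(t)$ is decreasing, while $t^2w_N(t)=(\varepsilon t+2a/t_N)\,t/(1+t)$ is increasing. Therefore

$$
w_N(T)\ge t_N^2w_N(t_N)/\max(T,t_N)^2.
$$

Since $\mu_k/\widehat\mu_k=t_N/T$, the event in the statement is $\{|T-t_N|\ge\eta T\}$. On this event,

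$$
\max(T,t_N)\le T+|T-t_N|\le(1+1/\eta)\,|T-t_N|,
$$

and so $Q(T)\ge t_N^2w_N(t_N)/(1+1/\eta)^2$. By Markov's inequality, the event has probability at most

$$
\frac{(1+1/\eta)^2}{N\,t_N^2w_N(t_N)}=\frac{(1+1/\eta)^2}{N}\cdot\frac{1+t_N}{2a+\varepsilon t_N^2}.
$$

The result follows because $2a+\varepsilon t_N^2$ is at least $2a$ and at least $(8a\varepsilon)^{1/2}t_N$. ∎

The bound does not depend on $\boldsymbol Y$. By averaging, it also holds under the joint posterior of $(\mu_k,\boldsymbol Y)$ given the observed counts $(X_{mn})$, with $\widehat\mu_k$ regarded as a function of $\boldsymbol Y$.
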